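# Intrinsic Verification Is Complete for Folds in Dependent Lambek Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dependent Lambek Calculus (Lambek^D), a well-typed function between grammars cannot lose, copy or reorder input tokens. We prove the converse for structural recursion over cycle-free context-free grammars. Take any simply typed program, of any order, that folds a parse tree of one grammar into a parse tree of another and treats tokens and output trees as opaque values. It may copy, discard and permute its intermediate results. We show that it is decidable whether the program always preserves the token sequence, and that if it does, an equivalent Lambek^D term can be computed. The term needs no equalizers, no axioms and no infinite index types.

The transformers obtained in this way are exactly those that reflect regular tree languages. One exists between two grammars exactly when their parse trees can be matched with bounded congestion. We deduce that it is decidable whether a fold has an inverse fold. We also prove that any two LL grammars for the same language are related by mutually inverse folds, computable from the grammars alone.

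## 1 Introduction

The grammar that specifies a language is rarely the grammar that its parser follows. Left recursion is removed, common prefixes are factored out, and productions become transitions of an automaton. The resulting trees must then be converted back. In a verified front end, this conversion is part of what has to be proved correct.

Schaefer, Varner, Azevedo de Amorim and New [19] make that proof a matter of typing. Their calculus Lambek^D extends the ordered linear logic of Lambek [12] with inductive and dependent types. A linear type denotes a grammar, and a term denotes a *parse transformer*, a function on parse trees that preserves the underlying string. Their parsers are built by writing such transformers between a grammar and the traces of an automaton.

Their soundness theorem leaves open what the discipline costs. A program may be correct for reasons that have nothing to do with linearity. A linear program may hold tokens out of order for a while. And when a suitable term does exist, the programmer must still invent the type that serves as its induction invariant.

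No unrestricted converse to soundness is possible. A parse transformer between two context-free grammars exists exactly when one language is contained in the other, and such inclusions cannot be enumerated, whereas typing derivations can. In this work we prove the converse for the recursion scheme that the calculus provides, the fold.

The contributions are:

- A completeness theorem: every correct higher-order fold is equivalent to a Lambek^D fold. Correctness is decidable and the translation is effective (Theorems 3.7 and 4.9).
- Two characterizations that mention no programs: one of the definable transformers (Theorem 4.9), and one of the pairs of grammars that admit such a transformer (Theorem 5.1).
- An algorithm that decides whether a fold has an inverse fold, and constructs the inverse (Theorem 5.2).
- A proof that every LR grammar folds onto every LL grammar for the same language (Theorem 5.3).

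Section 2 introduces the problem through examples, and Section 3 defines the two kinds of fold. Section 4 proves completeness, which Section 5 applies to formal grammar theory. Section 6 discusses earlier work and what remains open. Two routine proofs are in the appendix.

## 2 Folds by Example

We follow the conventions of [19]. A function of type A ⊸ B takes its argument on the right, and one of type B ⟜ A takes it on the left.

*Reassociation.* Let R → n | n + R have constructors `one` and `more`, and let E → n | E + n have constructors `num` and `add`. Here is an ordinary program from R to E.

```
first (one x)      = x
first (more x p r) = x
rest (one x)      e = e
rest (more x p r) e = rest r (add e p (first r))
assoc r = rest r (num (first r))
```

Together, `first` and `rest` form one fold. Both discard tokens, and `r` is used twice. Nevertheless the output contains each input token once, in order. An equivalent Lambek^D fold is:

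```
go : ↑(R ⊸ 'n' ⊗ (E ⟜ E))
go (one x)      = (x , λ⟜ e. e)
go (more x p r) = let (y , f) = go r in (x , λ⟜ e. f (add e p y))
assoc r         = let (x , f) = go r in f (num x)
```

Here the repair is easy to see. In general the invariant need not resemble the program. For instance, a program that mirrors a tree and then mirrors it back is correct although neither stage is.

*Delayed Choices.* Suppose that the source grammar reads aⁿb and aⁿc as left-nested lists. Suppose that the target reads aⁿ as a left-nested list B when b follows, and as a right-nested list C when c follows. A fold over the a's does not yet know which is needed. It can use the invariant

B & ((C ⊸ C) ⊗ 'a').

The function type holds a tree with a hole, and & holds two readings of the same tokens. We will see that these devices, together with finite case analysis, always suffice.

*A Non-example.* The grammars S → aaS | a and S → aSa | a generate the same language. The program that rebuilds (x, y, s) as (x, s, y) preserves the string, but it permutes the tokens. We regard it as incorrect, as it would be if tokens carried source locations. Section 5.1 shows that no correct fold goes in this direction.

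## 3 Syntax and Semantics of Folds

### 3.1 Grammars

Fix a finite alphabet Σ. In the semantics of [19], a linear type A denotes a set ⟦A⟧w for each string w. The types I and 'c' have one parse each, of ε and of c respectively. The tensor splits the string, ⊕ and & are pointwise sums and products, and

⟦A ⊸ B⟧w = ∏ᵥ (⟦A⟧v → ⟦B⟧(wv)),  ⟦B ⟜ A⟧w = ∏ᵥ (⟦A⟧v → ⟦B⟧(vw)).

In this paper, a *grammar* is a context-free grammar with named productions in which each nonterminal has finitely many trees of any given yield. In the absence of useless symbols, this says only that no nonterminal derives itself. Ambiguity, empty productions and left recursion are allowed.

A grammar G is an inductive family of Lambek^D, with one type per nonterminal and one constructor per production. A *G-tree* is a derivation tree from the start symbol S_G. A *parse transformer* G → H is a yield-preserving function from G-trees to H-trees. Equality of transformers always means equality of these functions.

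### 3.2 Lambek Folds and Ordinary Folds

**Definition 3.1.** A *Lambek fold* from G to H consists of the following.

- For each nonterminal N of G, a linear type M_N, called its *motive*. It is built from I, the literals, and variables X_B for the nonterminals B of H, using ⊗, ⊸, ⟜, finite ⊕ and finite &. For a letter c, put M_c = 'c'.
- For each production p : N → s₁…sₘ of G, a term x₁ : M_{s₁}, …, xₘ : M_{sₘ} ⊢ e_p : M_N.
- An output term x : M_{S_G} ⊢ e : X_{S_H}.

The terms use only the rules for the listed connectives and the constructors of H.

Reading X_B as the inductive type for B gives a Lambek^D term of type ↑(G ⊸ H), consisting of one fold followed by e. We also call the transformer it denotes a Lambek fold.

**Definition 3.2.** An *ordinary fold* consists of the same data in the simply typed λ-calculus with functions, finite products and finite sums. The base types are the X_B and a type Tok_c for each letter, with M_c = Tok_c. The only constants are the constructors of H. Variables may be used any number of times, in any order.

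An *H-algebra* interprets the base types by sets and the constructors by functions. Once the leaves of a G-tree T are assigned tokens of an H-algebra, an ordinary fold evaluates T to an element of that algebra. Homomorphisms of H-algebras preserve this value. This is *parametricity* [17]: apply the fundamental lemma of logical relations to the graph of the homomorphism, and use induction on T.

Let T have yield c₁…cₙ. The *output* on T is the value in the term algebra with Tok_c = {i : cᵢ = c}, where the ith leaf is assigned i. It is an H-tree whose leaves carry positions. The fold is *correct* if these positions always read 1, …, n. A correct fold computes a parse transformer.

**Lemma 3.3 (Erasure).** Replacing ⊗ and & by products, ⊕ by sums, I by the unit type and both linear arrows by → turns a Lambek fold into a correct ordinary fold that computes the same transformer.

The proof is in Appendix A.

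**Lemma 3.4.** Lambek folds are effectively closed under composition.

*Proof.* Given folds G → H and H → K, substitute the motives and terms of the second for the variables X_B and constructors in the first. Then apply the second output term. By Lemma 3.3 it suffices to check the result after erasure. There the second fold, without its output term, is a homomorphism from the term H-algebra to the H-algebra formed by its motives. The substituted fold evaluates the first fold in the latter algebra, so parametricity gives the claim. ∎

### 3.3 Regular Transformers

For a finite set C, a *C-coloured tree* has an element of C attached to each letter of its yield. A set of coloured H-trees is *regular* if it is recognized by a finite H-algebra with Tok_c = C, that is, by a deterministic bottom-up tree automaton. A parse transformer acts on coloured trees by keeping the colour of each position.

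**Definition 3.5.** A parse transformer is *regular* if, for every finite C, the inverse image of every regular set of C-coloured trees is regular.

Regular transformers are clearly closed under composition. The next lemma is the standard argument by evaluation in a finite model [10].

**Lemma 3.6.** Let an ordinary fold, correct or not, and a regular set R of coloured H-trees be given. Colour each position in an output as it is coloured in the input. Then the coloured G-trees whose output lies in R form an effectively regular set. In particular, correct folds compute regular transformers.

*Proof.* Interpret the fold in a finite H-algebra recognizing R. Every simple type then denotes a finite set, so the motives and the terms e_p form a finite G-algebra. Sending each position to its colour and each tree to its state is a homomorphism out of the term algebra. By parametricity, this G-algebra followed by the output term computes the state of the coloured output. ∎

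**Theorem 3.7.** It is decidable whether an ordinary fold is correct.

*Proof.* Use the colours 0, 1 and 2. For u ∈ {1, 12}, let R_u be the regular set of trees whose nonzero colours spell u. The fold maps R₁ into R₁ exactly when each position always occurs once in the output. Given this, it maps R₁₂ into R₁₂ exactly when the positions always occur in order. By Lemma 3.6, both conditions are inclusions between effectively regular tree languages. ∎

### 3.4 Normal Grammars

A grammar is *normal* if every production has the form N → N′N″ or N → c.

**Lemma 3.8.** Every grammar is related, by computable and mutually inverse Lambek folds, to a grammar of the following form: a normal grammar with start symbol S, together with a fresh start symbol S₀, a production S₀ → S, and finitely many productions S₀ → ε. The shape of the normal tree is obtained by bracketing right-hand sides to the left, deleting subtrees with empty yield, and contracting unary nodes.

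The proof is in Appendix B. A transformer between two grammars of this form consists of a finite table for the empty string and a transformer between the normal parts. Any such table can be added to a fold by taking M_{S₀} = X_{S₀}. By Lemmas 3.3, 3.4 and 3.6, we may therefore assume that grammars are normal. We do so until Section 5.3.

## 4 Completeness of Lambek Folds

### 4.1 Congestion

A tree of a normal grammar with n leaves is a binary tree with 2n − 1 vertices, each labelled by a production. Number the vertices in infix order. The leaves receive the odd numbers, and there is one internal vertex in each gap between consecutive leaves. The vertices of a subtree form an interval.

Thus *all parse trees of a string have the same vertex set*, whatever grammar they come from. The proof rests on this observation.

**Definition 4.1.** An edge *leaves* a set of vertices if exactly one of its ends lies in the set. For trees T and U with the same yield, the *congestion* cong(T, U) is the largest number of edges of U that leave a single subtree of T.

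For general grammars, congestion refers to the normal forms, and is 0 on the empty string. It is not symmetric.

**Lemma 4.2.** Let J be the interval from leaf a to leaf b. An edge of U leaving J to the left lies on the path from the root to a, and an edge leaving to the right lies on the path to b. Hence, if every root-to-leaf path of U changes direction at most d times, then cong(T, U) ≤ 2d + 2 for every T.

*Proof.* The vertices strictly between the ends of an edge are descendants of its lower end. If an edge leaves J to the left, then a is such a vertex or is itself the lower end. On the path to a, an edge with exactly one end to the left of a is either the last edge or marks a change of direction. The case of b is symmetric. ∎

We use the theorem that the regular tree languages are effectively the languages definable in monadic second-order logic (MSO) [20].

**Lemma 4.3.** Let t : G → H be regular. For every MSO formula φ(x₁, …, xₘ) about vertices of H-trees, there is an MSO formula that holds of x₁, …, xₘ in T exactly when φ holds of them in t(T). Consequently, if t and t′ are regular, then {T : t(T) = t′(T)} is regular. Both statements are effective for transformers given by folds.

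*Proof.* Name the vertex 2i − 1 or 2i by marking the ith leaf with a parity bit. A tuple of vertices then becomes a colouring of the leaves. Infix successor is MSO-definable, so this encoding is definable in G-trees and in H-trees alike. The coloured H-trees that encode tuples satisfying φ form a regular set. Take its inverse image and decode.

Finally, t(T) = t′(T) says that two families of definable relations on T coincide, namely the labels and the left-child and right-child relations of the two outputs. ∎

**Lemma 4.4.** If t is regular, then cong(T, t(T)) is bounded. A bound is computable when t is given by a fold.

*Proof.* Let ψ(x, y) say that y is the left child of x in t(T), or that y is the right child, or let it be the converse of one of these. Each of the four relations is a partial injection. By Lemma 4.3, ψ is recognized by a deterministic bottom-up automaton, with state set Q, running on T with x and y marked.

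Fix a subtree J of T. Suppose that ψ(x, y) and ψ(x′, y′) hold, with x, x′ in J and y, y′ outside J. Suppose also that marking x and marking x′ lead to the same state at the root of J. Then ψ(x′, y) holds too. It follows that x = x′, and then y = y′. So at most |Q| edges of each of the four kinds leave J. ∎

### 4.2 Pieces and Their Types

We next show that the part of U lying over a subtree of T has an *ordered* type.

**Lemma 4.5.** Let J be an interval of vertices and let K be a connected component of the subgraph of U induced on J. Then K is an interval. A child of a vertex of K can lie outside K only if it is the left child of min K or the right child of max K.

*Proof.* Suppose that the left child y of x ∈ K is not in K. Then y is not in J, so y < min J. The subtree of y is an interval that contains y and ends at x − 1. It therefore contains every vertex of J smaller than x. It is also disjoint from K, so x = min K. Right children are symmetric.

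Hence K is obtained from the subtree at its top vertex, which is an interval, by removing only vertices below min K and above max K. ∎

Call such a component a *piece*. Its *shape* is the triple (A, B, C), where B is the nonterminal at its top, and A and C are the nonterminals of its missing left and right children. We write − when no child is missing on that side, and put X₋ = I. Define

[A, B, C] = (X_C ⊸ X_B) ⟜ X_A.

A piece whose leaves spell v denotes an element of ⟦[A, B, C]⟧v, namely the function that fills its holes.

A *gluing* of a list of shapes is an ordered forest whose nodes, in infix order, are the members of the list. Each node has an optional left child and an optional right child. For a node (A, B, C) we require:

- its left child, if present, has top nonterminal A, and its right child, if present, has top nonterminal C;
- if it has no left child, then A = − or it is the first node of its tree;
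- if it has no right child, then C = − or it is the last node of its tree.

Each tree of the forest has a shape, made of the A of its first node, the B of its root and the C of its last node. The list of these shapes is the *result* of the gluing.

Every gluing is a linear term. For a tree with nodes f₁, …, fₘ, take λ⟜ x. λ⊸ y. b, where b applies each node to its left argument and then to its right argument. The argument on a given side is the term built from the child on that side, if there is one. Otherwise it is x on the left of f₁, y on the right of fₘ, and () elsewhere. The term b uses x, f₁, …, fₘ, y once each and in this order, so it is well typed. For a forest, take the tuple of these terms.

**Construction 4.6.** Given G, H and k ≥ 1, we build a normal grammar P_k with Lambek folds π : P_k → G and ρ : P_k → H.

The nonterminals are the pairs (N, σ), where N is a nonterminal of G and σ is a list of at most k shapes. The start symbol is (S_G, ⟨(−, S_H, −)⟩). There are two kinds of production.

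1. For each production N → c of G and each production B → c of H, there is a production (N, ⟨(−, B, −)⟩) → c.
2. For each production N → N₁N₂ of G, each production q : B → AC of H, and each gluing of σ₁, (A, B, C), σ₂ with result σ, there is a production (N, σ) → (N₁, σ₁)(N₂, σ₂).

The fold π keeps only the productions of G. The motive of ρ at (N, σ) is the tensor product of the types of the shapes in σ. In case 1, it applies the constructor of H to the token and consumes the two unit arguments. In case 2, it unpacks both tuples, places the closed term λ⟜ x. λ⊸ y. q x y between them, and applies the gluing. The output term supplies two units.

**Lemma 4.7.** If cong(T, U) ≤ k, then some P_k-tree W has π(W) = T and ρ(W) = U.

*Proof.* Annotate each vertex of T with the shapes of the pieces of U on its subtree J, listed from left to right. Unless J is the whole tree, each piece is incident with an edge leaving J. So there are at most k pieces.

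At an internal vertex m we have J = J₁ ∪ {m} ∪ J₂, where J₁ and J₂ are the subtrees of the children. List the pieces on J₁, then the single vertex m of U, then the pieces on J₂. By Lemma 4.5, each piece on J is a union of consecutive members of this list. The edges of U between members attach tops to holes. Everything below a left hole precedes its member, and everything below a right hole follows it, so the resulting forest has the required infix order. Again by Lemma 4.5, only the outermost holes of each tree remain unfilled.

This forest is therefore a gluing, and the annotations define a P_k-tree W over T. By induction, the value of ρ at each vertex is the tuple of functions denoted by its pieces. At the root, the only piece is U. ∎

### 4.3 Selection

The annotation of a subtree can depend on its context, which a fold has not yet seen. The additive connectives let the fold postpone that choice.

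**Construction 4.8.** Let R be a regular set of P_k-trees. We can decide whether π(R) contains every G-tree. If it does, we build a Lambek fold s : G → P_k with s(T) ∈ R and π(s(T)) = T for every T.

*Proof.* Take a finite P_k-algebra recognizing R. Each state z belongs to one nonterminal, whose type variable we write X_z. For a derivation tree T from any nonterminal N of G, let Z(T) be the set of states of the derivation trees of P_k that project to T.

The set Z(p(T₁, T₂)) depends only on p, Z(T₁) and Z(T₂). So we can compute the family 𝒵_N of sets that occur at N. The set π(R) contains every G-tree exactly when every member of 𝒵_{S_G} contains an accepting state. In that case put

M_N = ⊕_{Z ∈ 𝒵_N} &_{z ∈ Z} X_z.

The term for a binary production p matches its arguments, obtaining tags Z₁, Z₂ and contents x₁, x₂. It returns the tag Z that they determine. For each z ∈ Z, fix a production r over p and states z₁ ∈ Z₁, z₂ ∈ Z₂ with r(z₁, z₂) = z. The z-component of the result is the constructor r applied to the z₁-component of x₁ and the z₂-component of x₂. Each component uses x₁ and x₂ once and in order, as the rule for & requires.

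At a leaf, choose a production for each state in the same way. The output term selects the component of an accepting state. By induction, the tag at T is Z(T), and the z-component is a tree over T with state z. ∎

**Theorem 4.9 (Completeness).** For a parse transformer t : G → H, the following are equivalent.

1. It is denoted by a Lambek fold.
2. It is computed by a correct ordinary fold.
3. It is regular.

A Lambek fold can be computed from a correct ordinary fold. If G and H are normal, its motives can be taken in the form ⊕ & ⊗ [A, B, C].

*Proof.* Lemma 3.3 gives (1) ⇒ (2), and Lemma 3.6 gives (2) ⇒ (3).

Let t be regular, and take a bound k ≥ 1 from Lemma 4.4. Both ρ and t ∘ π are regular transformers from P_k to H. By Lemma 4.3, the set

R = {W : ρ(W) = t(π(W))}

is regular. By Lemma 4.7, π(R) contains every G-tree. Construction 4.8 gives a fold s with ρ(s(T)) = t(π(s(T))) = t(T). By Lemma 3.4, ρ ∘ s is a Lambek fold, and the substitution in that lemma gives motives of the stated form. When t is given by an ordinary fold, every step is effective. ∎

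## 5 Formal Grammar Theory with Folds

By Theorem 4.9 we may now speak simply of *folds*.

### 5.1 Existence

**Theorem 5.1.** There is a fold G → H if and only if, for some k, every G-tree T has an H-tree U with the same yield and cong(T, U) ≤ k. When a fold exists, one can be computed from G and H.

*Proof.* Necessity is Lemma 4.4. Conversely, given k, Lemma 4.7 shows that π : P_k → G is onto. Apply Construction 4.8 to the set of all P_k-trees and compose with ρ. If k is unknown, test k = 1, 2, … until π is onto. ∎

Consider again the non-example of Section 2, on the string a²ⁿ⁺¹ with n even. In the tree for S → aaS | a, the suffix starting at the middle token is a subtree. In the tree for S → aSa | a, all 2n edges on the path to that token leave the suffix. So there is no fold from the first grammar to the second. There is one in the other direction, by Lemma 4.2. In particular, a bijective fold need not have an inverse fold.

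### 5.2 Strong Equivalence

**Theorem 5.2.** Equality of folds is decidable. It is also decidable whether a given fold t : G → H has an inverse fold, and if so the inverse can be computed.

*Proof.* Equality is decidable by Lemma 4.3.

For inversion, we first decide whether cong(t(T), T) is bounded. By Lemma 4.3, the descendant relation of t(T) is MSO-definable in T. Mark a vertex x of T, and put a star on the lower end of each edge of T that leaves the subtree of x in t(T). The trees so decorated form an effectively regular set. Reading off their stars gives a context-free language over one letter. We can decide whether it is finite and, if so, find its longest word.

If the congestion is unbounded, there is no inverse fold, by Lemma 4.4. Otherwise let k ≥ 1 bound it, and form P_k with the roles of G and H exchanged, so that π : P_k → H and ρ : P_k → G. The set

R = {W : t(ρ(W)) = π(W)}

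is effectively regular. By Lemma 4.7, π(R) is exactly the image of t. Construction 4.8 decides whether t is onto and, if it is, gives a fold t′ = ρ ∘ s with t ∘ t′ = id. Then t is invertible exactly when t′ ∘ t = id, which is decidable. ∎

### 5.3 Deterministic Grammars

For an important class of grammars, equality of the languages already forces a fold to exist. In this subsection grammars have no useless symbols and need not be normal.

We use the following standard facts [2, 18]. An LL(ℓ) grammar is LR(ℓ) and has no left recursion. An LR(ℓ) grammar is unambiguous. In an LR(ℓ) grammar, let λ(i) be the list of left siblings of leaf i and of its ancestors, from left to right and with their subtrees. This list is the parser's stack just before token i is shifted, so it is determined by the first i + ℓ tokens.

**Theorem 5.3.** Let G be an LR(ℓ) grammar and H an LL(ℓ) grammar for the same language L. Then the unique parse transformer G → H is a fold, and it can be computed from G and H.

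*Proof.* Let T and U be the trees of c₁…cₙ in G and H. By Theorem 5.1 it suffices to bound cong(T, U). Constants written O(1) depend only on G and H.

For a prefix u of a sentence, let ν(u) be the length of a shortest z with uz ∈ L. Write ν(i) for ν(c₁…cᵢ). This quantity depends only on L. We show that it measures the stack of H, and that the subtrees of T constrain it.

*Step 1: the stack of H.* Let σ(i) list the right siblings, in U, of leaf i and of its ancestors, from left to right. A member is *live* if its yield is nonempty. The *norm* ‖α‖ of a list is the sum of the lengths of the shortest strings derivable from its members' labels. We need three facts.

(a) The path from a node to its first token has length O(1), since there is no left recursion. So σ(i + 1) has O(1) members that are not in σ(i).

(b) A segment of σ(i) of norm r has O(r + 1) live members. Indeed, it has at most r members that are not nullable. Within a run of nullable members, two live ones cannot have the same label. Otherwise either could derive a fixed nonempty string while the rest of the run derived ε, and H would be ambiguous.

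(c) We have ν(i) ≤ ‖σ(i)‖ ≤ ν(i) + O(1). For the first inequality, replace each member by a shortest tree. For the second, suppose that i > ℓ. By the LL(ℓ) property, σ(i − ℓ) has the same labels in U as in the tree of a shortest completion of c₁…cᵢ. So its norm is at most ℓ + ν(i), and (a) applies. For i ≤ ℓ, use (a) alone.

By (a) and (c), extending a prefix of a sentence by one token changes ν by O(1).

*Step 2: the subtrees of T.* Let J be a subtree of the normal form of T, running from leaf a to leaf b. At most one edge leaves a single leaf, so assume a < b. By Lemma 3.8, the tokens of J are the yield of an initial segment of the children of some node v of T. We claim that

ν(a) ≤ ν(m) + O(1) for a ≤ m ≤ b,  (1)

ν(b) ≤ ν(a) + O(1).  (2)

For (1), we may assume a > 1 and m ≥ a + ℓ. The list λ(m − ℓ) begins with the list γ of left siblings of v and its ancestors, whose yield is c₁…c_{a−1}. The tree of a shortest completion of c₁…cₘ has the same λ(m − ℓ). In that tree, replace the right siblings of the last member of γ by shortest trees. One of these siblings contained leaf m − ℓ. The new sentence therefore consists of c₁…c_{a−1}, then O(1) tokens, then at most ℓ + ν(m) tokens. This proves (1).

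For (2), we may assume b + ℓ + 1 ≤ n, since otherwise ν(b) ≤ ℓ. Replace the children of v that make up J by shortest trees, obtaining T′. Let u be the prefix of its yield that ends with the former token b + ℓ + 1. It extends c₁…c_{a−1} by O(1) tokens, so it has a completion z of length at most ν(a) + O(1).

At the former token b + 1, the tree of uz has the same list λ as T′. This list contains the replaced subtrees. Restoring the originals shows that c₁…c_{b+ℓ+1}z ∈ L, which proves (2).

*Step 3: the stack of H across J.* Write σ(a) = αβ, where the last member of α contains token b. Let m be the first token of that member, so that a < m ≤ b. By (a), σ(m) consists of O(1) members followed by β. Then (c) and (1) give ‖α‖ = O(1).

Also σ(b) = α′β for some α′, and (c) and (2) give ‖α′‖ = O(1). By (b), both α and α′ have O(1) live members.

*Step 4: counting edges.* Consider the vertex of the normal form of U between tokens g and g + 1. Because right-hand sides are bracketed to the left, it is an ancestor of a leaf i ≤ g exactly when g + 1 is the first token of a member of σ(i).

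By Lemma 4.2, an edge leaving J to the left lies on the path to a. Its end in J is a itself or corresponds to a live member of α. So there are O(1) such edges.

An edge leaving J to the right lies on the path to b, and its outer end y corresponds to a live member of α′ or of β. The members of α′ account for O(1) edges. If the member lies in β, then y has both a and b in its left subtree. The other end of the edge is then a common ancestor of a and b that lies in J. Only their lowest common ancestor does so, and this accounts for O(1) further edges. ∎

**Corollary 5.4.** Any two LL grammars for the same language are related by mutually inverse Lambek folds, computable from the grammars. A verified Lambek^D parser for one therefore yields a verified parser for the other.

*Proof.* Apply Theorem 5.3 in both directions. The composites are identities because the grammars are unambiguous. Parsers transfer along any pair of terms in opposite directions [19, §4]. ∎

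### 5.4 Arbitrary Context-free Grammars

The search in Theorem 5.1 cannot be turned into a decision procedure.

**Theorem 5.5.** It is undecidable whether there is a fold G → H, even when G is the right-linear grammar of all nonempty strings.

*Proof.* Given a deterministic Turing machine, write computation histories as #d₀#d₁ᴿ#d₂#⋯#. Let H be the usual grammar for the nonempty strings that are not the halting history from empty input.

One part of H is right-linear. It generates the strings that are malformed, begin wrongly, or do not end in a halting configuration. The other part generates a right-linear prefix, a faulty step x#y, and a right-linear suffix. Failing to be a successor configuration is a rational relation, so the faulty step can be generated by productions of the forms A → cA′, A → A′c and A → #.

If the machine halts, H omits a string and there is no transformer at all. Suppose instead that the machine repeats a configuration. Then every string outside the right-linear part has a first faulty step, and there x encodes one of finitely many configurations. The corresponding tree uses productions A → cA′ only |x| times within that step. Its paths therefore change direction boundedly often, and a fold exists by Lemma 4.2 and Theorem 5.1.

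The machines that halt and the machines that repeat a configuration form recursively inseparable sets, so existence is undecidable. ∎

## 6 Related and Future Work

### 6.1 Related Work

*Grammars as Types.* Henglein and Nielsen [9] give a complete system of coercions for inclusions between regular expressions. Schaefer et al. [19] treat far more general grammars and prove soundness. Aberlé et al. [1] use logical relations indexed by a monoid to show that ordered types constrain program behaviour, and Lemma 3.3 is an argument of that kind. Theorem 4.9 goes from behaviour back to an ordered type.

*Tree Transducers.* The closest results concern MSO tree transductions. Macro tree transducers of linear size increase are MSO-definable [5], and equivalence of deterministic MSO tree transducers is decidable [6]. The equality test in Theorem 5.2 is in that tradition. Gallot, Lemay and Salvati [7] and Nguyễn, Noûs and Pradic [13] characterize MSO transductions by linear λ-terms. The use of sums of additive products in Construction 4.8 follows [13], and composition by substitution is standard [14]. Bojańczyk studies transducers that track input positions [3], and characterizes regular tree functions by a safe fold [4].

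These linear calculi allow exchange, so their types do not certify that a yield is preserved. What is new here is that a correct transformer always has an *ordered* typing. The infix numbering and Lemma 4.5 supply that typing. The numbering also lets us start from programs of any order without first linearizing them.

*Comparing Grammars.* Structural equivalence [16] and grammar covers [8] are classical relations between the parse trees of two grammars. Folds may restructure a tree at unbounded distance, as in Section 2. Congestion is adapted from the theory of spanning trees [15]. Measuring an LL stack by its shortest completion is the idea behind the equivalence algorithm of Rosenkrantz and Stearns [18]; Theorem 5.3 uses it to obtain a typed conversion of trees. The inseparability argument in Theorem 5.5 is borrowed from Kuznetsov's proof that action logic is undecidable [11].

### 6.2 Future Work

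*Equations.* Our equalities hold between denotations. We have not shown that they are derivable in the equational theory of Lambek^D, as the internal definition of strong equivalence in [19] requires. The transfer of parsers in Corollary 5.4 does not need them.

*Beyond Folds.* A general Lambek^D term may inspect the trees it builds and may use infinite index types. Theorem 4.9 does not cover such terms. We also leave open whether the existence of mutually inverse folds between two unambiguous grammars is decidable. Allowing arbitrary bijections gives the classical multiplicity equivalence problem, which we do not settle.

*Implementation.* The proofs are not mechanized, and the algorithms as given take non-elementary time. For small bounds on the congestion, Construction 4.6 may be a practical way to infer motives.

## A Erasure

*Proof of Lemma 3.3.* Fix an input tree with yield c₁…cₙ and its term algebra. For a word u over {1, …, n}, let ū be the corresponding string of letters. For each linear type A, we define when an element of ⟦A⟧ū and an element of the erased type are *related at u*.

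- At 'c', the unique parse is related to the token i when u = i.
- At I, the unique elements are related when u is empty.
- At X_B, a tree is related to the same tree with its leaves numbered by u.
- At A ⊗ B, the parse determines a splitting u = u₁u₂, and the components must be related at u₁ and u₂.
- At ⊕, the tags must agree and the contents must be related at u.
- At &, all components must be related at u.
- At A ⊸ B, arguments related at any v must give results related at uv. At B ⟜ A, the results must be related at vu.

Suppose that x₁ : A₁, …, xₘ : Aₘ ⊢ e : A, and that the inputs are related at u₁, …, uₘ. Then e and its erasure give results related at u₁…uₘ. This follows by induction on the typing derivation. Each multiplicative rule concatenates indices in the order in which it concatenates contexts, each additive rule keeps the index, and each constructor concatenates the leaves of its arguments.

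By induction on the input tree, the two outputs are related at the word 1 2 … n. At the type X_{S_H}, this says that the erased fold returns the same tree with its positions in order. ∎

## B Normal Forms

*Proof of Lemma 3.8.* First, in each right-hand side of length at least two, replace letters by fresh nonterminals and bracket to the left, with a fresh nonterminal for each bracket. The fold into the new grammar applies the corresponding chain of constructors. The inverse fold gives each fresh nonterminal, as its motive, the tensor of the symbols it abbreviates. Every production now has the form N → ε, N → c, N → N′ or N → N′N″.

A *head* of N is one of the following:

- a complete tree from N whose yield is a single letter c;
- a partial tree from N without letters, whose only open leaves are two siblings N′ and N″, each deriving some nonempty string.

Filling the open leaves with fixed nonempty trees shows that there are finitely many heads. They can be enumerated, as can the trees with empty yield, because no nonterminal can repeat along a path with the same yield.

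A tree with a one-letter yield is itself a head. A tree with a longer yield is uniquely a head filled with two trees of nonempty yield: cut just below the lowest node that spans the whole yield.

The new grammar has a production N → c or N → N′N″ for each head, the production S₀ → S, and a production S₀ → ε for each tree from S with empty yield. The decomposition above is a bijection between the trees of the two grammars.

The fold out of the new grammar replaces each production by the tree that it names. The fold into it has motive ⊕ₕ Rₕ at N. Here h ranges over the empty-yield trees and the heads of N, and Rₕ is I, 'c' or X_{N′} ⊗ X_{N″} accordingly.

At a binary production p where both tags are heads, apply the constructors named by the tags to their contents, and return the pair with tag p. In every other case, at most one content is not a unit. Keep that content, or a unit if there is none, and tag it with the tree formed by placing p above the tags of its arguments. The output term applies the constructor named by the final tag, followed by S₀ → S if that tag is a head. By induction, these folds compute the bijection and its inverse. ∎
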